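# Surrogate Gradient Algorithm across the Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surrogate subgradient method works with subproblem solutions that are out of date. This paper asks whether those solutions can solve the integer program itself when there is a duality gap. For feasible problems with finite subproblems and equality coupling constraints, they can, provided that the target in the stepsize formula exceeds the primal optimum. With random improving trials and stepsize factors bounded away from zero, a feasible solution cheaper than the target is reached in finite expected time. For small steps and a positive gap, an annealing law holds, with a barrier determined by the gap and the target alone. A lower bound on the waiting time is proved for every method that solves each subproblem exactly with at least a fixed probability per iteration. A simple variant attains this bound up to an instance-dependent constant, and its first feasible iterate is optimal with probability tending to one as the stepsize tends to zero. For factors decreasing to zero, this variant visits optimal solutions infinitely often if and only if an explicit series diverges. No penalty terms or uphill moves are used.

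**Key Words.** Lagrangian relaxation, integer programming, surrogate subgradient, duality gap, simulated annealing.

## 1. Introduction

Lagrangian relaxation attaches prices to the constraints that couple a separable integer program, so that the program splits into small subproblems. The best prices give a lower bound $L^*$ on the optimal cost $J^*$. If the coupling constraints are equalities and $L^*<J^*$, then no exact solution of the relaxed problem is feasible, whatever the prices are.

The surrogate subgradient method of Zhao, Luh, and Wang (Ref. 1), which contains the interleaved method of Ref. 2, only improves the previous subproblem solutions before the prices move again. This has been regarded mainly as a way to save work. Its convergence theory concerns the multipliers, and feasibility is pursued by repair heuristics or added penalties (Refs. 3–4). However, a surrogate iterate combines solutions computed at different prices, so the obstruction above does not apply to it. Can such an iterate be optimal for the integer program despite a duality gap, and how long does this take? The question appears not to have been studied.

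Several lines of work come close. Averages of subproblem solutions converge to solutions of the convexified problem (Ref. 5), and recent randomized methods recover nonconvex solutions up to a Shapley–Folkman error (Ref. 6). Lee (Ref. 7) shows that an overestimated target can make the projected subgradient method stop at an optimal solution. For bounded subproblems, this requires a zero gap. Larsson and Patriksson (Ref. 8) characterize optimal solutions through near-optimality in the relaxed problem and base heuristics on this fact. Constrained simulated annealing (Ref. 9) does cross the gap, but it penalizes absolute constraint violations and accepts uphill moves.

In this paper, the number $L^*$ in the stepsize of Ref. 1 is replaced by a target $U>J^*$. The Lagrangian remains linear in the constraints, and every change of a subproblem solution is an improvement. Let $\theta_k$ be the fraction of the full step that is taken, and put

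$$t_k=-\log(1-\theta_k),\qquad H=\log\frac{U-L^*}{U-J^*}. \tag{1}$$

Thus, $H$ is the duality gap on a logarithmic scale. The following results are obtained for feasible problems with finite subproblems and equality coupling constraints.

In Section 4, one random alternative is tested per iteration. If $\inf\theta_k>0$, a feasible solution of cost below $U$ appears in finite expected time. For binary subproblems, this is the interleaved method in random order.

In Section 5, it is shown that, when $H>0$ and $t_k\le t$, every method that solves each subproblem exactly with probability at least $q$ per iteration needs at least a constant times $(1-q)^{-H/t}$ iterations on average to become feasible.

In Section 6, a variant is given that attains this order for small constant $t$. Its first feasible iterate is optimal with probability tending to one as $t\to0$, however loose the fixed target is. For $H>0$ and $t_k\downarrow0$, it visits optimal solutions infinitely often, almost surely, if and only if

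$$\sum_k(1-q)^{H/t_k}=\infty. \tag{2}$$

This has the form of Hajek's criterion for simulated annealing (Ref. 10). The stepsize plays the part of the temperature, and the duality gap replaces the depth of the deepest nonglobal local minimum. As with annealing, the constants depend on the instance, and no polynomial running time is claimed. Examples in Section 7 mark the limits of the results.

## 2. Problem Description and Formulation

**2.1. Integer Programming Problem.** Consider

$$(\mathrm{IP})\qquad J^*=\min\ J(x)\equiv\sum_{i=1}^I J_i(x_i),\qquad\text{s.t. }\ \tilde g(x)\equiv\sum_{i=1}^I a_ix_i-b=0,\quad x_i\in X_i .$$

Here, $I\ge2$, $b\in R^m$, each $X_i$ is a finite set of at least two vectors, and the functions $J_i$ are arbitrary. The problem is assumed to be feasible. An inequality is brought to this form by adding a zero-cost subproblem that selects its slack from the finitely many possible values. Feasibility then includes having the correct slacks.

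**2.2. Lagrangian Relaxation.** Let $\ell_i(\lambda,z)=J_i(z)+\lambda^Ta_iz$. The surrogate dual and the dual are

$$\tilde L(\lambda,x)=J(x)+\lambda^T\tilde g(x)=\sum_i\ell_i(\lambda,x_i)-\lambda^Tb,\qquad L(\lambda)=\min_x\tilde L(\lambda,x).$$

For feasible $x$, one has $\tilde L(\lambda,x)=J(x)$ for all $\lambda$. The polyhedral function $L$ attains its maximum $L^*\le J^*$ on a set $\Lambda^*$. By Hoffman's error bound (Ref. 11), there is $\mu>0$ such that

$$L^*-L(\lambda)\ge\mu\,\mathrm{dist}(\lambda,\Lambda^*),\qquad\text{for all }\lambda. \tag{3}$$

A *trial* at $x$ is a pair $(i,z)$ with $z\in X_i\setminus\{x_i\}$. Its *gain* at $\lambda$ is $\ell_i(\lambda,x_i)-\ell_i(\lambda,z)$. The *regret* of subproblem $i$ is $\ell_i(\lambda,x_i)-\min_z\ell_i(\lambda,z)$. The regrets sum to $\tilde L(\lambda,x)-L(\lambda)$.

## 3. Dual and Primal Directions

The method of Ref. 1 rests on the inequality

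$$(\lambda^*-\lambda)^T\tilde g(x)\ge L^*-\tilde L(\lambda,x),\qquad\lambda^*\in\Lambda^*, \tag{4}$$

which restates $\tilde L(\lambda^*,x)\ge L^*$. A surrogate dual below $L^*$ therefore supplies a move toward the dual optimum. Symmetrically, a surrogate dual above $J^*$ supplies a move toward the primal optimum. Fix an optimal solution $y$ of (IP), and put

$$\gamma_i(\lambda,x)=\ell_i(\lambda,x_i)-\ell_i(\lambda,y_i).$$

**Proposition 3.1.** For all $\lambda$ and $x$,

$$\sum_i\gamma_i(\lambda,x)=\tilde L(\lambda,x)-J^*. \tag{5}$$

In particular, if $\tilde L(\lambda,x)>J^*$, then some trial $(i,y_i)$ has positive gain.

**Proof.** The sum equals $\tilde L(\lambda,x)-\tilde L(\lambda,y)$, and $y$ is feasible. □

## 4. Random Trial Method

Write $\tilde L^k=\tilde L(\lambda^k,x^k)$ and $\tilde g^k=\tilde g(x^k)$. A *surrogate method* consists of the following steps.

**Step 0. Initialize.** Choose $\lambda^0$, a minimizer $x^0$ of $\tilde L(\lambda^0,\cdot)$, a target $U>L(\lambda^0)$, and deterministic factors $\theta_k\in(0,1)$.

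**Step 1. Update the Multipliers.** Set

$$\lambda^{k+1}=\lambda^k+s^k\tilde g^k,\qquad s^k=\theta_k(U-\tilde L^k)/\|\tilde g^k\|^2, \tag{6}$$

with $s^k=0$ if $x^k$ is feasible.

**Step 2. Improve the Solutions.** Form $x^{k+1}$ by replacing some components of $x^k$, possibly none, each by a point with positive gain at $\lambda^{k+1}$.

Steps 1 and 2 form iteration $k$. The iterations continue indefinitely, and $\tau$ denotes the first $k$ for which $x^k$ is feasible. The history before iteration $k$ is denoted by $\mathcal F_k$.

To *draw a trial* means to select one at random so that, given the past, every trial has probability at least a fixed $p\in(0,1)$. The *random trial method* uses the following form of Step 2.

**Step 2a.** Draw a trial. Adopt it if its gain is positive; otherwise, keep $x^k$.

As in the interleaved method, an unsuccessful attempt leaves $x^k$ unchanged even if another subproblem could be improved. If every $X_i$ has two points, Step 2a solves one random subproblem exactly.

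**Proposition 4.1.** For every surrogate method, $\tilde L^k<U$ for all $k$. Hence, every feasible iterate costs less than $U$.

**Proof.** If $x^k$ is infeasible, (6) gives

$$U-\tilde L(\lambda^{k+1},x^k)=(1-\theta_k)(U-\tilde L^k). \tag{7}$$

Otherwise, Step 1 changes nothing. Step 2 does not increase $\tilde L$, and the claim follows by induction. □

In particular, the target $U=L^*$ of Ref. 1 never produces a feasible iterate. With a higher target, the multipliers need not approach $\Lambda^*$ monotonically, but they remain bounded. This is a uniform version of a theorem on successive projections (Ref. 12), and a proof is included for completeness.

**Proposition 4.2.** The multipliers of every surrogate method are bounded by a number depending only on (IP), $U$, and $\lambda^0$.

**Proof.** For each infeasible $x$, write the hyperplane $\tilde L(\lambda,x)=U$ as $w^T\lambda=e$, with $\|w\|=1$. Let $B$ bound all the numbers $|e|$. Let $\mathcal W$ be the finite family of subspaces spanned by sets of these normals, including $\{0\}$. Let $\sigma>0$ be the least distance from a normal to a member of $\mathcal W$ not containing it. With $P_W$ the orthogonal projector onto $W$, define

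$$Q_0=0,\qquad Q_{j+1}=Q_j+1+(B+\sqrt{Q_j})^2/\sigma^2,$$

$$\Psi(\lambda)=\max_{W\in\mathcal W}\big\{\|\lambda-P_W\lambda\|^2+Q_{\dim W}\big\}.$$

Let $\nu$ be the projection of $\lambda$ onto one of the hyperplanes. Let $W$, of dimension $j$, attain the maximum at $\nu$. Comparison with $\{0\}$ gives $\|P_W\nu\|^2\le Q_j$.

Suppose that $w\notin W$. Then, $u=w-P_Ww$ satisfies $\|u\|\ge\sigma$ and $|u^T\nu|\le B+\sqrt{Q_j}$. Adjoining $w$ to $W$ lowers the first term in the maximum by $(u^T\nu)^2/\|u\|^2<Q_{j+1}-Q_j$, which contradicts the choice of $W$. Hence, $\lambda-\nu\in W$, and $\Psi(\nu)\le\Psi(\lambda)$.

Step 1 moves to a convex combination of $\lambda^k$ and such a projection. Since $\Psi$ is convex, $\|\lambda^k\|^2\le\Psi(\lambda^k)\le\Psi(\lambda^0)$. □

From now on, $c$ and $C$ denote positive constants that may change from line to line. All constants may depend on (IP), $U$, $\lambda^0$, and the probabilities $p,q$, but not on $k$ or the factors $\theta_k$.

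The nonzero values of $\|\tilde g\|$ are bounded away from zero, and $\theta_k\le t_k$. Therefore, Proposition 4.2 gives $s^k\le Ct_k$. It also gives a constant $C_0$ such that Step 1 changes $\lambda$, each $\gamma_i$, and each regret by at most $C_0t_k$.

For $U>J^*$, define the *height* of a value $v<U$ by

$$h(v)=\log\frac{U-L^*}{U-v},\qquad\text{and put } Z_k=h(\tilde L^k).$$

The function $h$ is increasing and convex, with $h(L^*)=0$ and $h(J^*)=H$. By (7), Step 1 at an infeasible iterate raises the height by exactly $t_k$.

The proofs use a comparison path, called the *guided trajectory*. From a given iterate, it alternates Step 1 with the following instance of Step 2. If some $\gamma_i$ is positive, replace $x_i$ by $y_i$ for the least such $i$; otherwise, change nothing. The path stops at its first feasible point, and it makes at most $I$ changes. Guiding a random search toward a fixed solution is a device from the analysis of satisfiability algorithms (Refs. 13–14).

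**Theorem 4.1.** Let $\inf\theta_k>0$ in the random trial method. If $U>J^*$, then $E\tau<\infty$ and $J(x^\tau)<U$. If $U\le J^*$, then $\tau=\infty$.

**Proof.** In view of Proposition 4.1, only $E\tau<\infty$ needs proof. By Proposition 4.2, all heights are at least $-C$. Choose $n$ with $n\inf t_k>H+C$. By Proposition 3.1, a guided trajectory that has not stopped makes a change within every $n$ iterations. It therefore stops within $In$ iterations.

Step 2a follows the guided trajectory with probability at least $p$ per iteration. When a change is due, it suffices to draw that change. Otherwise, it suffices to draw any trial $(i,y_i)$, which is then rejected. Hence,

$$P(\tau>jIn)\le(1-p^{In})^j,\qquad j=1,2,\ldots.\qquad\square$$

No knowledge of $J^*$ is needed to reach an optimal solution. Start with any $U>\max_xJ(x)$, and restart with $U=J(x^\tau)$ after each success. Since there are finitely many costs, the incumbent becomes optimal in finite expected time.

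## 5. Small Stepsizes and the Duality Gap

Fixed factors do not make the multipliers accurate, so small factors are considered next. In Sections 5 and 6, assume that $U>J^*$ and $\theta_k\le1/2$. Then, $t_k/2\le\theta_k\le t_k$.

A surrogate method has *refresh rate* $q\in(0,1)$ if, for all $i$ and $k$,

$$P\big(x_i^{k+1}\text{ minimizes }\ell_i(\lambda^{k+1},\cdot)\mid\mathcal F_k\big)\ge q.$$

The interleaved method with uniformly random subproblems has refresh rate $1/I$, and the random trial method has refresh rate $p$. It is shown first that no method with a given rate can climb much above $L^*$ except with small probability.

**Theorem 5.1.** Consider any surrogate method with refresh rate $q$, and let $z>0$.

(i) If $t_k\le t$ for all $k$, then $P(Z_k\ge z)\le C(1-q)^{z/t}$, where $C$ depends only on $q$ and $I$. If also $H>0$, then $E\tau\ge c(1-q)^{-H/t}$.

(ii) If $t_k$ is nonincreasing and $\sum_k(1-q)^{z/t_k}<\infty$, then almost surely $Z_k\ge z$ for only finitely many $k$.

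**Proof.** Put $\kappa=1-1/I$ and $v=\tilde L(\lambda^{k+1},x^k)$. The regrets at $(\lambda^{k+1},x^k)$ sum to at least $v-L^*$. If Step 2 eliminates the largest one, then

$$\tilde L^{k+1}\le\kappa v+(1-\kappa)L^*,$$

and convexity gives $Z_{k+1}\le\kappa h(v)$.

This event has conditional probability $q_k\ge q$. Let $\xi_k=1$ if it occurs and an independent uniform variable on $[0,1]$ is at most $q/q_k$. Otherwise, let $\xi_k=0$. The $\xi_k$ are independent Bernoulli variables with mean $q$. Taking positive parts,

$$Z_{k+1}^+\le\kappa^{\xi_k}(Z_k^++t_k).$$

Since $Z_0\le0$, it follows that

$$Z_k\le\sum_{j<k}t_j\,\kappa^{\xi_j+\cdots+\xi_{k-1}}. \tag{8}$$

Read the $\xi_j$ backward from $k$, and group the terms by their exponent. Without the factors $t_j$, the sum in (8) is stochastically bounded by

$$Y=\sum_{r\ge0}\kappa^rG_r,$$

where the $G_r$ are independent geometric variables on $\{1,2,\ldots\}$ with parameter $q$.

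Let $\omega=1/(1-q)$. Then, $P(G_0\ge u)\le\omega^{1-u}$ for all real $u$, and $E\omega^{\kappa G_0}<\infty$. Conditioning on $G_1,G_2,\ldots$ and using Jensen's inequality gives

$$P(Y\ge u)\le\omega^{1-u}\prod_{r\ge1}E\omega^{\kappa^rG_r}\le\omega^{1-u}\prod_{r\ge1}\big(E\omega^{\kappa G_0}\big)^{\kappa^{r-1}}=C\omega^{-u}. \tag{9}$$

This proves the first claim of (i). A feasible iterate has $Z_k\ge H$. Thus, for $H>0$, one has $P(\tau\le k)\le Ck(1-q)^{H/t}$, which gives the second claim.

For (ii), let $\bar t=\max\{t_{\lfloor k/2\rfloor},1/k\}$. The terms of (8) with $j<\lfloor k/2\rfloor$ have total expectation at most $kt_0(1-q/I)^{k/2}$. Apply Markov's inequality to them at the level $1/k\le\bar t$, and apply (9) to the other terms. This yields

$$P(Z_k\ge z)\le k^2t_0(1-q/I)^{k/2}+C(1-q)^{z/\bar t}.$$

The right side is summable in $k$, and the Borel–Cantelli lemma applies. □

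The multipliers are considered next. Put

$$r_k=\mathrm{dist}(\lambda^k,\Lambda^*),\qquad\varepsilon_k=\tilde L^k-L(\lambda^k).$$

**Theorem 5.2.** Consider any surrogate method with refresh rate $q$.

(i) If $t_k\to0$ and $\sum t_k=\infty$, then $Er_k^2\to0$.

(ii) There are constants $K$ and $c_2$ with the following property. Call the index $k$ *settled* if $r_k+\varepsilon_k\le Kt_k$. For all $k_0<k_1$, with $S=\sum_{k_0\le k<k_1}t_k$,

$$\sum_{k_0\le k<k_1}t_k\,P(k\text{ is settled}\mid\mathcal F_{k_0})\ge c_2S-C. \tag{10}$$

**Proof.** Let $f_k=L^*-L(\lambda^k)$. By (4),

$$r_{k+1}^2\le r_k^2-2s^k(f_k-\varepsilon_k)+Ct_k^2.$$

If $f_k>\varepsilon_k$, then $\tilde L^k<L^*$. In that case, $x^k$ is infeasible and $s^k\ge ct_k$. If $f_k\le\varepsilon_k$, use $s^k\le Ct_k$. In both cases,

$$s^k(f_k-\varepsilon_k)\ge t_k(cf_k-C\varepsilon_k).$$

Together with (3), this gives constants $c_1,C_1$ such that

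$$r_{k+1}^2\le r_k^2-c_1t_kr_k+C_1t_k(\varepsilon_k+t_k). \tag{11}$$

Step 2 increases no regret, and it eliminates each one with probability at least $q$. Hence,

$$E[\varepsilon_{k+1}\mid\mathcal F_k]\le(1-q)\varepsilon_k+Ct_k. \tag{12}$$

Under the assumptions of (i), (12) gives $E\varepsilon_k\to0$. Since $r_k$ is bounded, (11) gives $Er_{k+1}^2\le(1-ct_k)Er_k^2+o(t_k)$, and (i) follows.

For (ii), let $C_2=2C_1/c_1$, and let $\chi_k$ be the indicator of $r_k<C_2(\varepsilon_k+t_k)$. If $\chi_k=0$, then (11) gives $r_{k+1}^2\le r_k^2-c_1t_kr_k/2$, so that $r_{k+1}\le r_k-c_1t_k/4$. If $\chi_k=1$, then $r_{k+1}\le r_k+C_0t_k$. Summation over $k_0\le k<k_1$ gives, for some $c_2>0$,

$$\sum t_k\chi_k\ge2c_2S-C.$$

Summation of (12) gives $\sum E[\varepsilon_k\mid\mathcal F_{k_0}]\le C(1+S)$. Thus, for a large constant $M$, Markov's inequality yields

$$\sum t_kP(\varepsilon_k>Mt_k\mid\mathcal F_{k_0})\le c_2(1+S).$$

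An index with $\chi_k=1$ and $\varepsilon_k\le Mt_k$ is settled for $K=C_2(M+1)+M$. Subtracting the last two estimates proves (10). □

## 6. Held Trial Method

The bound of Theorem 5.1 can be attained by two changes. The exact solutions are synchronized, and a trial is kept until it becomes an improvement. The *held trial method* draws one trial at Step 0 and uses the following form of Step 2.

**Step 2b.** With probability $q$, independently of the past, perform a *full solution*: solve all the subproblems exactly, keeping the components that are already optimal. Otherwise, adopt the held trial if its gain is positive. Draw a new trial after a full solution or an adoption, and at no other time.

This method has refresh rate $q$. With $q=1/I$, an iteration costs one exact subproblem solution on average, together with at most one draw and one comparison.

The next proposition shows that, from a settled index, the guided trajectory needs to climb only slightly more than $H$.

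**Proposition 6.1.** There are constants $t_*>0$ and $C_3\ge1$ with the following property. Let $t_j$ be nonincreasing, let $t_k\le t_*$, and let $n$ satisfy

$$t_k+\cdots+t_{k+n-1}>H+C_3t_k. \tag{13}$$

If $k$ is settled, the following hold conditionally on $\mathcal F_k$.

(i) In the random trial method, with probability at least $p^n$, some $x^j$ with $k\le j\le k+n$ is optimal.

(ii) In the held trial method, the following event has probability at least $qp^I(1-q)^n$. Iteration $k$ is a full solution, and some $x^j$ with $k<j\le k+n$ is optimal, with no full solution in iterations $k+1,\ldots,j-1$.

**Proof.** Put $t=t_k$. Start the guided trajectory at $k$ in case (i), and at $k+1$, after the full solution, in case (ii). At its start, $r+\varepsilon\le(K+C_0)t$. Thus, each $\gamma_i$ is at most $(K+C_0)t$, and $\tilde L\ge L^*-Ct$.

A multiplier step raises each $\gamma_i$ by at most $C_0t$. After an iteration without a change, all the $\gamma_i$ are nonpositive. A change sets one $\gamma_i$ to zero, and at most $I$ iterations contain a change. Therefore, both before and after each Step 2,

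$$\gamma_i\le\big(K+(I+2)C_0\big)t,\qquad\tilde L\le J^*+Ct, \tag{14}$$

where the second inequality follows from (5).

Take $t_*$ so small that $J^*+Ct_*$ is below $(J^*+U)/2$ and below every nonoptimal feasible cost. Then, the trajectory can stop only at an optimal solution. Moreover, $h$ is Lipschitz on $(-\infty,(J^*+U)/2]$. Hence, the height starts above $-Ct$, never exceeds $H+Ct$, and falls by at most $Ct$ at each of the at most $I$ changes.

Each multiplier step before the stop raises the height by exactly $t_j$. These $t_j$ therefore sum to at most $H+Ct$. For $C_3\ge C+1$, (13) forces a stop by index $k+n$.

Part (i) now follows as in Theorem 4.1. For (ii), require a full solution at iteration $k$ and none afterward until the stop. Require also that each trial drawn before the stop be the next change of the guided trajectory. Such a trial has nonpositive gain until that change is due, so it is adopted at exactly the right iteration. At most $I$ draws are prescribed, which gives the stated probability. □

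For an integer $N\ge2$, let

$$B_N=\{k:N-1<1/t_k\le N\}.$$

If $t_k$ is nonincreasing, this is an interval of indices on which $1/N\le t_k\le2/N$.

**Proposition 6.2.** Let $H>0$, and let $t_k$ be nonincreasing. There is an integer constant $C_4$ with the following property for all large $N$. Call $2C_4N$ consecutive indices of $B_N$ a *window*. Given the history at its first index, a window contains an optimal iterate with probability at least

$$c\,p^{HN}\ \text{ (random trial method)},\qquad c\,N(1-q)^{HN}\ \text{ (held trial method)}.$$

**Proof.** Let $\pi$ be this probability. All probabilities below are conditional on the same history. Put $n=\lfloor HN+2C_3\rfloor+1$, and take $C_4$ so large that $n\le C_4N$. Then, (13) holds for each $k$ in the first half of the window.

On that half, $S\ge C_4$. After enlarging $C_4$, (10) and $t_k\le2/N$ give

$$\sum_{k\text{ in the first half}}P(k\text{ is settled})\ge(c_2/4)\,C_4N. \tag{15}$$

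In particular, the first half contains a settled index with probability at least $c_2/4$. Proposition 6.1(i), applied at the first such index, gives the first bound.

For the held trial method, let $A_k$ be the event that $k$ is settled, no iterate of the window up to $x^k$ is optimal, and the event of Proposition 6.1(ii) occurs. On $A_k$, iteration $k$ is the last full solution before the first optimal iterate of the window. The events $A_k$ are therefore disjoint. By (15),

$$\pi\ge\sum_kP(A_k)\ge qp^I(1-q)^n\,C_4N\,(c_2/4-\pi).$$

Since $N(1-q)^{HN}$ is bounded, solving for $\pi$ gives the second bound. □

Let $H'>H$ be the least height of a feasible cost in $(J^*,U)$, with $H'=\infty$ if there is none. The main results can now be stated.

**Theorem 6.1.** Let $H>0$ and $t_k\equiv t$ in the held trial method. For all sufficiently small $t$,

$$c\,(1-q)^{-H/t}\le E\tau\le C\,(1-q)^{-H/t}, \tag{16}$$

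$$P\big(J(x^\tau)>J^*\big)\le C\,t^{-1}(1-q)^{(H'-H)/t}. \tag{17}$$

**Proof.** The lower bound is Theorem 5.1(i). Apply Proposition 6.2 to consecutive windows with $N=\lceil1/t\rceil$. This gives

$$P(\tau>k)\le C\exp\big[-ck(1-q)^{H/t}\big], \tag{18}$$

and (16) follows.

If $H'=\infty$, then (17) follows from Proposition 4.1. Otherwise, Theorem 5.1(i) gives

$$P\big(J(x^\tau)>J^*\big)\le P(\tau>k)+Ck(1-q)^{H'/t}.$$

Take $k=\lceil C't^{-1}(1-q)^{-H/t}\rceil$, with $C'$ a sufficiently large constant, and use (18). □

Thus, on every instance with a gap, the held trial method is fastest among all surrogate methods with refresh rate $q$, up to a factor independent of $t$. It also selects the optimum among the feasible solutions below the target, although it never compares their costs.

**Theorem 6.2.** Let $H>0$ and $t_k\downarrow0$.

(i) If (2) holds, the held trial method almost surely has infinitely many optimal iterates, and $Er_k^2\to0$. If, in addition, $\sum(1-q)^{H'/t_k}<\infty$, then almost surely all but finitely many feasible iterates are optimal. If (2) fails, there are almost surely only finitely many feasible iterates.

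(ii) The random trial method almost surely has infinitely many optimal iterates if $\sum t_kp^{H/t_k}=\infty$. It almost surely has only finitely many feasible iterates if $\sum(1-p)^{H/t_k}<\infty$.

**Proof.** The finiteness claims follow from Theorem 5.1(ii), with $z=H$ or $z=H'$. If $H'=\infty$, Proposition 4.1 is used instead. Condition (2) implies $\sum t_k=\infty$, so Theorem 5.2(i) gives $Er_k^2\to0$.

The interval $B_N$ contains at least $|B_N|/(2C_4N)-1$ disjoint windows. For the held trial method, the lower bounds of Proposition 6.2 over all these windows sum to at least

$$c\sum_{N\text{ large}}\big(|B_N|-2C_4N\big)(1-q)^{HN}.$$

The subtracted series converges, and the remaining one diverges under (2). For the random trial method, the corresponding sum is

$$c\sum_{N\text{ large}}\big(|B_N|/N-2C_4\big)p^{HN},$$

which diverges under the stated condition.

These are deterministic lower bounds on conditional probabilities. Hence, the probability that all windows after a given one fail is zero. □

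For example, let $t_k=\beta/\log k$ for large $k$. Then, (2) holds exactly when

$$\beta\ge H\log\frac1{1-q}.$$

The choice $t_k=1/\sqrt{\log k}$ works for both methods without knowledge of the gap. By Theorem 5.1, factors decreasing like a power of $k$ are too small to cross a positive gap infinitely often.

Mean-square convergence in Theorem 6.2(i) cannot be strengthened to pathwise convergence of the multipliers. Suppose that $\lambda^k\to\bar\lambda$. For large $k$, every point of $X_i$ that is optimal at $\bar\lambda$ is better at $\lambda^k$ than every point that is not. After its next exact solution, $x_i^k$ therefore remains optimal at $\bar\lambda$. Then, $\tilde L^k\to L(\bar\lambda)<J^*$, and feasible iterates cease. So the recurrent visits do not occur in the regime covered by convergence theorems for the multipliers.

When there is no gap, the usual divergent-series condition suffices.

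**Theorem 6.3.** Let $H=0$, $t_k\downarrow0$, and $\sum t_k=\infty$. Then, both methods almost surely have infinitely many optimal iterates.

**Proof.** Fix an integer $n>2C_3$, and call $k$ regular if $t_{k+n}\ge t_k/2$. Regular indices satisfy (13). The other indices satisfy $t_k<2(t_k-t_{k+n})$, so their $t_k$ sum to at most $2nt_0$.

By (10), for each large $k_0$ there is $k_1$ such that $[k_0,k_1)$ contains a regular settled index with conditional probability at least $c_2/2$. Apply Proposition 6.1 at the first such index. An optimal iterate then occurs in $[k_0,k_1+n]$ with conditional probability at least a constant $c>0$. Repeating the argument on disjoint intervals proves the claim. □

Theorem 6.3 needs no uniqueness assumption. It covers identical subproblems, whose oscillation has been treated by combining the surrogate method with penalty terms (Ref. 15).

## 7. Examples

**7.1. Crossing a Gap.** Consider

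$$\min\ x_2,\qquad\text{s.t. }\ 2x_1+x_2=1,\quad x_1,x_2\in\{0,1\}.$$

Here, $L^*=0$ and $J^*=1$. Take $U=2$, $\theta_0=3/4$, $\lambda^0=0$, and $x^0=(0,0)$. Then, $\lambda^1=-3/2$. Solving both subproblems gives the infeasible point $(1,1)$. Solving only the second gives the optimum $(0,1)$.

For the interleaved method with uniformly random subproblems, $p=1-p=1/2$. Let $t_k=\beta/\log k$ for large $k$. By Theorem 6.2(ii), the optimum is visited infinitely often exactly when $\beta\ge H\log2$.

**7.2. Plain Interleaving Can Prefer a Worse Solution.** Consider

$$\min\ 2x_3+3x_4,\qquad\text{s.t. }\ 2x_1+2x_2+x_3-x_4=1,\quad x\in\{0,1\}^4,$$

with $U=4$, $\lambda^0=0$, and $t_k\equiv t$. Here, $L^*=0$, $\Lambda^*=\{0\}$, and the feasible costs are 2 and 3. Thus, $H=\log2$ and $H'=2H$. By (17), the first feasible iterate of the held trial method costs 2 with probability tending to one as $t\to0$. It is now shown that, with one uniformly random subproblem solved per iteration, it costs 3 with probability tending to one.

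At a settled index, $|\lambda|\le Kt$ and $x_3=x_4=0$ for small $t$. If $x_1=x_2=0$, draw subproblem 1 until it switches. By symmetry, assume now that $x_1=1$. Draw subproblem 3 until $\lambda>0$, and then draw subproblem 2. After a bounded number of prescribed draws, $x=(1,0,0,0)$ and $\tilde L=\lambda>0$.

If subproblem 1 is then avoided, $\lambda$ exceeds 3 within $2H/t+1$ iterations, and drawing subproblem 4 gives a feasible point. This course has probability at least $c(3/4)^{2H/t}$. By (10), it can be started with probability at least $c$ in each stretch of $C/t$ iterations. Hence, with probability tending to one,

$$\tau\le n\equiv t^{-2}(16/9)^{H/t}.$$

On the other hand, $x_3$ can switch to 1 only when $\lambda<-2$. Consider the final passage from $\lambda\ge0$ to the first such value. The multiplier falls only when $x_1=x_2=0$. While it is negative, a draw of subproblem 1 or 2 sets that variable to 1 for the rest of the passage. Thus, neither is drawn before the last multiplier step.

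During this passage, each step multiplies $4+\lambda$ by at least $e^{-t}$. More than $H/t-1$ consecutive draws must therefore avoid both subproblems. This happens by time $n$ with probability at most

$$2n\,2^{-H/t}=2t^{-2}(8/9)^{H/t}\to0.$$

**7.3. Exact Subproblem Solutions Are Not Enough.** Let the constraint be $x_1+x_2=0$ in $R^2$, with

$$X_1=\{(2,0),(-2,0),(0,1)\},\qquad X_2=\{(1,0),(-1,0),(0,-1)\}.$$

Let the third point of each set cost 1, and let the others cost 0. Every point is the unique solution of its subproblem at some price. The two third points form the only feasible solution.

Suppose that $|\lambda_2^0|<1$. The third points then have positive Lagrangian cost, while each set contains a point of nonpositive Lagrangian cost. Exact solutions never select the third points, so $\tilde g_2^k=0$ and $\lambda_2^k$ never changes. The interleaved method therefore fails for every order, target, and stepsize rule. By Theorem 4.1, the random trial method succeeds whenever $U>2$ and $\inf\theta_k>0$. The approximate optimization allowed in Ref. 1 thus reaches solutions that exact optimization cannot.

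## 8. Conclusions

For finite separable problems in equality form, a target above the primal optimum turns the randomized surrogate subgradient method into a search that crosses the duality gap. The multiplier steps raise the surrogate dual, and above $J^*$ some single subproblem can always be improved toward an optimal solution. For the held trial method, the gap determines the order of the waiting time at small stepsizes and gives an exact condition on decreasing stepsizes.

The constants may be exponential in the number of subproblems, and the methods supply no certificate of optimality across a positive gap. For the random trial method, the critical stepsize has order $1/\log k$, but its exact constant is not determined here in general. No computational tests are reported.
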